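\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\renyi}{R{\'e}nyi}
\newcommand{\poin}{Poincar{\'e}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\divg}{div}

\begin{document}

\title[Optimal decay of R{\'e}nyi divergence]{Optimal decay of R{\'e}nyi
divergence under Fokker-Planck equations with a spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $D_\alpha$ be the \renyi{} divergence from equilibrium of a solution of a
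Fokker-Planck equation with spectral gap $\lambda$. For every $\alpha\ge2$ we
prove that at time $t$ the quantity $e^{\alpha D_\alpha/2}-1$ is at most
$\frac\alpha2e^{-2\lambda t}$ times its initial value. No convexity is assumed.
The rate, the prefactor, the exponent $\alpha/2$ and the range of orders are all
optimal. For each uniformly convex potential and each order, we also determine
exactly which decay rates hold with a prefactor linear in the initial
divergence.
\end{abstract}

\maketitle

\section{Introduction and main results}

This paper concerns the speed at which solutions of the Fokker-Planck equation
\begin{equation}\label{eq:fp}
\partial_tp_t=\divg(p_t\nabla V)+\Delta p_t\qquad\text{on }\RR^d
\end{equation}
approach the equilibrium $\mu=e^{-V}$. The potential $V$ is smooth and
normalized so that $\mu$ is a probability density. Measures and their densities
share the same symbol, and norms and variances are taken with respect to $\mu$.
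The solution is $p_t=h_t\mu$ with $h_t=P_th_0$, where $P_t$ is the symmetric
Markov semigroup generated by $L=\Delta-\nabla V\cdot\nabla$.

The spectral gap is the largest $\lambda\ge0$ for which the \poin{} inequality
\begin{equation}\label{eq:pi}
\lambda\Var(f)\le\int|\nabla f|^2\ud\mu
\end{equation}
holds. It gives $\Var(h_t)\le e^{-2\lambda t}\Var(h_0)$. A much stronger
assumption is the Bakry-\'Emery condition
\begin{equation}\label{eq:BE}
\nabla^2V\ge K\,\mathbf I_d\qquad\text{for some }K>0 .
\end{equation}
It implies $\lambda\ge K$ and the log-Sobolev inequality (LSI) with constant
$K$. Hence the relative entropy decays at rate $2K$, and the semigroup is
hypercontractive \cite{BGL,Gross}:
\begin{equation}\label{eq:hyper}
\|P_Tf\|_b\le\|f\|_a\qquad\text{if }1<a<b<\infty,\quad
T=\frac1{2K}\ln\frac{b-1}{a-1}.
\end{equation}
A spectral gap alone gives neither property; potentials growing like $|x|$ are
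the standard example.

\subsection*{Motivation and main results}
We measure the distance to equilibrium as follows.

\begin{definition}[\renyi{} divergence]
For a probability measure $p=h\mu$ and $\alpha\in(0,\infty)\setminus\{1\}$, let
\[
D_\alpha(p)=D_\alpha(p\,\|\,\mu)=\frac1{\alpha-1}\ln\int h^\alpha\ud\mu,
\qquad D_1(p)=\int h\ln h\ud\mu .
\]
\end{definition}

The quantity $D_\alpha(p_t)$ is non-decreasing in $\alpha$ and non-increasing in
$t$ \cite{EH}. Its decay was studied by Cao, Lu and Lu \cite{CLL}. Their main
theorem states that, under \eqref{eq:BE},
\begin{equation}\label{eq:CLL}
D_\alpha(p_t)\le e^{-2Kt}\times
\begin{cases}
D_1(p_0),&\alpha\le1,\\
e^{D_2(p_0)}-1,&1<\alpha\le2,\\
(\alpha-1)\bigl(e^{D_2(p_0)}-1\bigr),&\alpha>2,\ t\ge\frac{\ln(\alpha-1)}{2K}.
\end{cases}
\end{equation}
The middle line only uses \eqref{eq:pi}, whereas the last one rests on
\eqref{eq:hyper}.

Vempala and Wibisono \cite[Theorems 2 and 3]{VW} then showed that the LSI gives
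$D_\alpha(p_t)\le e^{-2Kt/\alpha}D_\alpha(p_0)$ for $\alpha\ge1$. Under
\eqref{eq:pi} alone and for $\alpha\ge2$, they showed that $D_\alpha(p_t)$
decreases with slope at least $2\lambda/\alpha$ until it reaches $1$, and at
exponential rate $2\lambda/\alpha$ afterwards. This analysis was extended to
inequalities between \eqref{eq:pi} and the LSI in \cite{CELSZ}, and to weak
\poin{} inequalities in \cite{MFHBE}. Recent work treats kinetic equations
\cite{LiLu,LuLuo} and the divergence between two transition laws \cite{YLu}.

There is a parallel literature on $L^\alpha$ convergence under \eqref{eq:pi}.
For $1<\alpha\le2$, Wang \cite{Wang04} proved that $\int h_t^\alpha\ud\mu-1$
decays at rate $4(\alpha-1)\lambda/\alpha$. Cattiaux, Guillin and Roberto
\cite[Theorem 1.5]{CGR} proved
$\|h_t-1\|_\alpha^\alpha\le4^{\alpha-2}e^{-2\lambda t}\|h_0-1\|_\alpha^\alpha$
when $\alpha\ge2$ is a power of two, and interpolation between $L^2$ and
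$L^\infty$ gives such a bound for all $\alpha\ge2$. One can deduce from it that
$D_\alpha(p_t)\le C_\alpha(e^{(\alpha-1)D_\alpha(p_0)}-1)e^{-2\lambda t}$, but
with $C_\alpha$ exponentially large in $\alpha$ and with a non-optimal exponent
$\alpha-1$.

Our first result is the sharp estimate.

\begin{theorem}\label{thm:main}
Let $\lambda$ be the spectral gap of $\mu$, let $\alpha\in[2,\infty)$ and
suppose $D_\alpha(p_0)<\infty$. Then for all $t\ge0$,
\begin{equation}\label{eq:main}
e^{\frac\alpha2D_\alpha(p_t)}-1\le
\frac\alpha2\Bigl(e^{\frac\alpha2D_\alpha(p_0)}-1\Bigr)e^{-2\lambda t}.
\end{equation}
In particular,
\begin{equation}\label{eq:main2}
D_\alpha(p_t)\le\Bigl(e^{\frac\alpha2D_\alpha(p_0)}-1\Bigr)e^{-2\lambda t}.
\end{equation}
\end{theorem}

The next theorem shows that the constants are optimal even in the weaker form
\eqref{eq:main2}, and that a spectral gap is necessary for exponential decay.

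\begin{theorem}\label{thm:sharp}
\begin{enumerate}[(a)]
\item Let $V$ and $\alpha>0$ be arbitrary. If $D_\alpha(p_t)=O(e^{-2rt})$
whenever $\frac12\le h_0\le\frac32$, then $r\le\lambda$.
\item Let $\alpha>1$ and let $F:[0,\infty)\to[0,\infty)$ be continuous. Suppose
that
\[
D_\alpha(p_t)\le F\bigl(D_\alpha(p_0)\bigr)e^{-2\lambda t}
\]
for all smooth $V$ on $\RR$, all $p_0$ with $D_\alpha(p_0)<\infty$ and all
$t\ge0$. Then $\alpha\ge2$, and
\[
F(D)\ge\frac\alpha2(e^D-1)\quad\text{for all }D>0,\qquad
\liminf_{D\to\infty}e^{-\alpha D/2}F(D)\ge\frac{\ln2}{\alpha-1}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
By \eqref{eq:main2}, if $\lambda>0$ then $D_\alpha(p_t)\le\delta$ as soon as
\[
t\ge\frac{\alpha}{4\lambda}D_\alpha(p_0)+\frac1{2\lambda}\ln\frac1\delta .
\]
The corresponding coefficients in \cite{VW} are both $\frac\alpha{2\lambda}$.
Neither of ours can be lowered, by \eqref{eq:lower} below and by Theorem
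\ref{thm:sharp}(a). Unlike the last line of \eqref{eq:CLL}, our bound involves
$D_\alpha(p_0)$ rather than $D_2(p_0)$, since without hypercontractivity the
solution need not gain integrability.
\end{remark}

We then return to uniformly convex potentials, where one can ask for a prefactor
that is linear in the initial divergence. The best rate in such an estimate is
decided by the spectral gap together with the flow $\varphi_t$ of the ordinary
differential equation $\dot x=-\nabla V(x)$.

\begin{theorem}\label{thm:convex}
Assume \eqref{eq:BE} and place the origin at the minimizer of $V$. For any
$\alpha\in(0,\infty)$ and $r>0$, the following are equivalent.
\begin{enumerate}[(i)]
\item There is $C<\infty$ such that, for all $p_0$ and all $t\ge0$,
\begin{equation}\label{eq:linear}
D_\alpha(p_t)\le Ce^{-2rt}D_{\max(\alpha,1)}(p_0).
\end{equation}
\item $r\le\lambda$, and there is $B<\infty$ such that, for all $x\in\RR^d$ and
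$t\ge0$,
\begin{equation}\label{eq:flow}
|\varphi_t(x)|\le B\bigl(1+e^{-rt}|x|\bigr).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
Condition (ii) does not depend on $\alpha$, and it always holds for $r=K$.
Either of its two parts can be the binding one.

If $V(x)/|x|^2\to\infty$, then $x\cdot\nabla V(x)\ge V(x)-V(0)\ge r|x|^2-C_r$,
so \eqref{eq:flow} holds for every $r$. The optimal rate is then $2\lambda$ for
every order, including the relative entropy.

If $d=1$, $V''\not\equiv K$, and $V''=K$ outside a compact set, then
$\varphi_t(x)=e^{-Kt}x+O(1)$ and the optimal rate is $2K$. Here $\lambda>K$,
because the first nonconstant eigenfunction satisfies
$\lambda\int f'^2\ud\mu=\int(f''^2+V''f'^2)\ud\mu$.

In contrast with Theorem \ref{thm:main}, the constant in \eqref{eq:linear}
depends on $V$, and we do not optimize it.
\end{remark}

The proof of Theorem \ref{thm:main} starts by applying \eqref{eq:pi} to
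$h_t^{\alpha/2}$, as in \cite{VW}. This links the order $\alpha$ to the order
$\alpha/2$, and we iterate the link, following the idea of the dyadic induction
in \cite{CGR}. Two further ingredients give the sharp constants. For
$2<\alpha<4$ we replace the powers of $h_t$ on $\{h_t\le1\}$ by their
second-order Taylor polynomials, and show that the modified moments obey the
same differential inequality. For $\alpha\ge4$ we find explicit supersolutions
that pass from one order to its double without loss. Theorem \ref{thm:convex} is
proved by following the flow $\varphi_t$ until the divergence is of order one,
and then applying Theorem \ref{thm:main}.

\subsection*{Contribution}
For $\alpha\ge2$ we remove the convexity assumption and the waiting time from
\eqref{eq:CLL}, and we replace the rates $2K$ of \cite{CLL} and
$2\lambda/\alpha$ of \cite{VW} by $2\lambda$, in a dimension-free inequality
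with optimal constants. Under the assumption of \cite{CLL}, we identify the
optimal rate in \eqref{eq:linear} for every potential and every order.

Section \ref{sec:moments} derives the moment inequalities. Theorems
\ref{thm:main}, \ref{thm:sharp} and \ref{thm:convex} are proved in Sections
\ref{sec:main}, \ref{sec:sharp} and \ref{sec:convex}.

\section{Moment inequalities along the Fokker-Planck equation}
\label{sec:moments}

In this section and the next, $h_0$ takes values in a compact subinterval of
$(0,\infty)$, and hence so does $h_t$. This suffices for Theorem \ref{thm:main}:
the normalized truncations of a density $h_0\in L^\alpha(\mu)$ converge to it in
$L^\alpha(\mu)$, where $P_t$ is a contraction. For such data, $\psi\in C^2$ and
$t>0$,
\begin{equation}\label{eq:dissip}
\frac{\ud}{\ud t}\int\psi(h_t)\ud\mu=-\int\psi''(h_t)|\nabla h_t|^2\ud\mu .
\end{equation}

For $\gamma>1$ define the modified power
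\[
\psi_\gamma(h)=
\begin{cases}
h^\gamma,&h\ge1,\\
1+\gamma(h-1)+\frac{\gamma(\gamma-1)}2(h-1)^2,&0\le h\le1 .
\end{cases}
\]
Thus $\psi_\gamma''(h)=\gamma(\gamma-1)\max(h,1)^{\gamma-2}$ and
$\psi_\gamma(0)=\frac12(\gamma-1)(\gamma-2)$. Put
\[
M_\gamma(t)=\int h_t^\gamma\ud\mu,\qquad G_\gamma(t)=\int\psi_\gamma(h_t)\ud\mu .
\]
Both are at least $1$, by Jensen's inequality.

\begin{lemma}[Doubling inequalities]\label{lem:double}
Let $k>1$ and $q=2-1/k$. Then
\[
M_{2k}'\le-2q\lambda\,(M_{2k}-M_k^2),\qquad
G_{2k}'\le-2q\lambda\,(G_{2k}-G_k^2).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:dissip}, $M_{2k}'=-2q\int|\nabla h_t^k|^2\ud\mu$, and \eqref{eq:pi}
gives the first inequality.

For the second, let $\chi(h)=h^k$ for $h\ge1$ and $\chi(h)=1+k(h-1)$ for
$h\le1$. Then
\[
\psi_{2k}''=2q\chi'^2,\qquad
\psi_{2k}=\chi^2+k(k-1)(1-h)_+^2,\qquad
\psi_k=\chi+\tfrac12k(k-1)(1-h)_+^2 .
\]
The first identity and \eqref{eq:pi} give
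$G_{2k}'\le-2q\lambda\Var(\chi(h_t))$. Let $m=\int\chi(h_t)\ud\mu$ and
$b=k(k-1)\int(1-h_t)_+^2\ud\mu$. Since $\chi$ is convex, $m\ge1$. Therefore
\[
\Var(\chi(h_t))=G_{2k}-b-m^2\ge G_{2k}-(m+b/2)^2=G_{2k}-G_k^2 . \qedhere
\]
\end{proof}

Note that $M_{2k}^{1/q}=e^{kD_{2k}(p_t)}$. By Lemma \ref{lem:double}, the
function $y=M_{2k}^{1/q}$ satisfies
\begin{equation}\label{eq:ode}
y'\le-2\lambda\bigl(y-f(t)\,y^{-(k-1)/k}\bigr)
\end{equation}
for any $f\ge M_k^2$. The function $y=G_{2k}^{1/q}$ satisfies the same
inequality for any $f\ge G_k^2$. We call a positive function $\bar y$ a
\emph{supersolution} if it satisfies the reverse inequality. The right side of
\eqref{eq:ode} is non-increasing in $y$, so $y(t_0)\le\bar y(t_0)$ implies
$y\le\bar y$ on $[t_0,\infty)$.

\begin{lemma}[Two-point bound]\label{lem:twopoint}
Let $\psi\in C^2([0,\infty))$ have a non-negative, non-increasing second
derivative. If $h\ge0$, $\int h\ud\mu=1$ and $\int h^2\ud\mu\le X$, then
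\[
\int\psi(h)\ud\mu\le\frac{\psi(X)}X+\Bigl(1-\frac1X\Bigr)\psi(0).
\]
\end{lemma}

\begin{proof}
Write $\psi(h)=\psi(X)+\psi'(X)(h-X)+R(h)(h-X)^2$, where
$R(h)=\int_0^1(1-s)\psi''(X+s(h-X))\ud s$. We have $0\le R(h)\le R(0)$.
Replacing $R(h)$ by $R(0)$ gives a convex quadratic $Q\ge\psi$ that agrees with
$\psi$ at $0$ and $X$. The law with mass $1/X$ at $X$ and the remaining mass at
$0$ has mean $1$ and second moment $X$. So $\int Q(h)\ud\mu$ is at most the
expectation of $Q$ under this law, which is the stated bound.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

Throughout, $k=\alpha/2$, $q=2-1/k$ and $D=D_\alpha(p_0)$. We may assume $D>0$
and $\lambda>0$. Estimate \eqref{eq:main2} follows from \eqref{eq:main} because
$z\le e^z-1$. We prove \eqref{eq:main} in three ranges of $\alpha$, using two
elementary lemmas whose proofs close the section.

\subsection{Case (I): $\alpha=2$}
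Here $e^{D_2(p_t)}-1=\Var(h_t)$, and \eqref{eq:main} is the classical decay of
the variance.

\subsection{Case (II): $\alpha\in(2,4)$}
Let $\eps=k-1\in(0,1)$. For $x\ge0$ write $X=1+x$ and $\omega=x/X$, and set
\[
Y(x)=X^k-1,\qquad g(x)=X^\eps-\frac{\eps(1-\eps)}2\,\omega,\qquad
Z(x)=X^k+k\eps xX^{-k}.
\]

\begin{lemma}\label{lem:base}
There is a continuous function $H\ge1$ on $[0,\infty)$ such that, for all $x>0$,
\[
g(x)^2Z(x)^{-\eps/k}\le H(x),\qquad
I(x):=\int_0^x\frac{H(\xi)-1}{\xi^2}\ud\xi\le
\eps\Bigl(\frac{Y(x)}x-kX^{-k}\Bigr).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main} in {\bf Case (II)}]
Let $A=e^D$, $a=A-1$ and $x=x(t)=ae^{-2\lambda t}$. Since $D_2(p_0)\le D$, Case
(I) gives $\int h_t^2\ud\mu\le1+x$. As $k<2$, Lemma \ref{lem:twopoint} applies
to $\psi_k$ and yields $G_k(t)\le g(x)$. Thus $y=G_{2k}^{1/q}$ satisfies
\eqref{eq:ode} with $f=g(x)^2$.

The function $\psi_{2k}(h)-h^{2k}$ vanishes for $h\ge1$ and has second
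derivative $2k(2k-1)(1-h^{2\eps})_+$. It is therefore non-negative, so
$M_{2k}\le G_{2k}$. Lemma \ref{lem:twopoint} applies to it as well, and its
value at $0$ is $qk\eps$. Hence $G_{2k}(0)\le A^{qk}+qk\eps a/A$. By concavity
of $z\mapsto z^{1/q}$ and the identity $k(q-1)=\eps$,
\[
y(0)\le A^k+k\eps A^{-\eps}\,a/A=Z(a).
\]

Now define
\[
\bar y(t)=1+x\Bigl(\frac{kY(a)}a-I(x)\Bigr).
\]
Since $Y$ is convex and $Y(0)=0$, we have $xY(a)/a\ge Y(x)$. The second
inequality of Lemma \ref{lem:base} then gives
\[
\bar y(t)\ge1+kY(x)-\eps Y(x)+k\eps xX^{-k}=Z(x).
\]
In particular $\bar y(0)\ge y(0)$. Using $x'=-2\lambda x$ and the first
inequality of the lemma,
\[
\bar y'=-2\lambda\bigl(\bar y-H(x)\bigr)\ge
-2\lambda\bigl(\bar y-g(x)^2\bar y^{-\eps/k}\bigr).
\]
So $\bar y$ is a supersolution. As $I\ge0$, we conclude that
\[
e^{kD_\alpha(p_t)}\le y(t)\le\bar y(t)\le1+k(e^{kD}-1)e^{-2\lambda t}. \qedhere
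\]
\end{proof}

\subsection{Case (III): $\alpha\in[4,\infty)$}
The step from an order to its double reduces to a polynomial inequality.

\begin{lemma}\label{lem:poly}
Let $\frac12\le\eta\le1$, $\frac\eta{2-\eta}\le\delta\le1$ and $0<s\le1$. Put
$\sigma=\frac s{2-\eta s}$ and $b=\delta s^2$. Then for $u\ge0$ and $Y=2u+u^2$,
\[
(1+\sigma u)^4\le(1+sY)(1+bY).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main} in {\bf Case (III)}]
For $k\ge1$, let $N\in\{1,2,4,\dots\}$ be determined by $N\le k<2N$. We prove by
induction on $N$ the stronger estimate
\begin{equation}\label{eq:induct}
e^{kD_{2k}(p_t)}-1\le\frac k{N+v}\bigl(e^{kD_{2k}(p_0)}-1\bigr),
\qquad v=e^{2\lambda t}-1 .
\end{equation}
For $N=1$ this is the content of Cases (I) and (II). Let $N\ge2$ and set
\[
s=\frac k{N+v},\quad\sigma=\frac k{N+2v},\quad\eta=\frac Nk,\quad
\delta=\frac{N-1}{k-1},\quad b=\delta s^2,\quad u=e^{kD/2}-1 .
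\]
Then $Y:=2u+u^2=e^{kD}-1$ and $\sigma=s/(2-\eta s)$. Also
$\delta\ge\eta/(2-\eta)$, because
\[
(N-1)(2k-N)-N(k-1)=(N-2)(k-N)\ge0 .
\]

The induction hypothesis for $k/2$, together with $D_k(p_0)\le D$, gives
$e^{kD_k(p_t)/2}\le1+\sigma u$. Hence $y=e^{kD_{2k}(p_t)}$ satisfies
\eqref{eq:ode} with $f=(1+\sigma u)^{4(k-1)/k}$. We must show that
$y\le\bar y:=1+sY$.

Let $t_0\ge0$ be the time at which $s=1$. For $t\le t_0$ the claim holds since
$y$ is non-increasing. For $t\ge t_0$, Lemma \ref{lem:poly} and Bernoulli's
inequality give
\[
f\,\bar y^{-(k-1)/k}\le(1+bY)^{(k-1)/k}\le1+\frac{N-1}ks^2Y .
\]
On the other hand $s'=-2\lambda\bigl(s-\frac{N-1}ks^2\bigr)$, so that
\[
\bar y'=-2\lambda\Bigl(\bar y-1-\frac{N-1}ks^2Y\Bigr).
\]
Thus $\bar y$ is a supersolution on $[t_0,\infty)$, which proves
\eqref{eq:induct}. Finally, $N+v\ge e^{2\lambda t}$ gives \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:base}]
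Write $Z=X^k(1+w)$ with $w=k\eps\omega X^{-1-2\eps}$. Since $\omega\le\ln X$, we
have $1+w\le X^{k\eps}$ and
$X^\eps-X^{k\eps/2}\ge\frac{\eps(1-\eps)}2\omega$. Hence
$g^2\ge X^{k\eps}\ge1+w$. Bernoulli's inequality gives
$(1+w)^{-\eps/k}\le1-\frac\eps k\frac w{1+w}$. With $n=1+3\eps$, it follows that
\[
g^2Z^{-\eps/k}\le g^2X^{-\eps}-\frac\eps kwX^{-\eps}
=g^2X^{-\eps}-\eps^2\omega X^{-n}.
\]
Expanding $g^2$, we see that the right side is at most
\[
H:=X^\eps-\eps\omega+\eps^2\omega(1-X^{-n})+\frac{\eps^2(1-\eps)^2}4\omega^2 .
\]

To bound $I$ we use $\omega\in[0,1)$ as the variable. We have
$X=(1-\omega)^{-1}$, $\ud x/x^2=\ud\omega/\omega^2$, and
\[
X^\eps=1+\eps\omega+\eps\sum_{j\ge1}c_j\omega^{j+1},\qquad
c_j=\frac1{j+1}\prod_{i=1}^j\Bigl(1+\frac\eps i\Bigr).
\]
In particular $H\ge1$. With $U=\int_0^\omega\frac{1-(1-z)^n}z\ud z$, we obtain
\[
\frac I\eps=\sum_{j\ge1}\frac{c_j}j\omega^j+\eps U+\frac{\eps(1-\eps)^2}4\omega,
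\qquad
\frac Yx=\frac{X^\eps-1+\omega}\omega=k+\eps\sum_{j\ge1}c_j\omega^j .
\]
Moreover $X^{-k}\le(1-\omega)(1-\eps\omega)=1-k\omega+\eps\omega^2$, and
\[
k^2-\eps n-\frac{\eps(1-\eps)^2}4
=(1-\eps)\Bigl(1+\frac74\eps+\frac14\eps^2\Bigr).
\]
It therefore suffices to prove
\begin{equation}\label{eq:goal}
E:=S+\eps(U-n\omega)+k\eps\omega^2\le(1-\eps)\Bigl(1+\frac74\eps\Bigr)\omega,
\end{equation}
where $S=\sum_{j\ge1}c_j\bigl(\frac1j-\eps\bigr)\omega^j$.

Suppose first that $\eps\le\frac13$. The terms of $S$ with $j>1/\eps$ are
negative. For $j\le1/\eps$,
\[
(1-j\eps)\prod_{i=1}^j\Bigl(1+\frac\eps i\Bigr)\le(1-\eps)^j(1+\eps)^j\le1-\eps^2 .
\]
Since $\sum_{j\le1/\eps}\frac1{j(j+1)}\le\frac1{1+\eps}$, we get
$S\le(1-\eps)\omega$. Since $1\le n\le2$, Taylor's formula gives
$(1-z)^n\ge1-nz+\frac{n(n-1)}2z^2$, whence $U-n\omega\le-\frac34\eps\omega^2$.
Thus
\[
E\le(1-\eps)\omega+\Bigl(\eps+\frac{\eps^2}4\Bigr)\omega^2
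\le\Bigl(1+\frac{\eps^2}4\Bigr)\omega .
\]
This implies \eqref{eq:goal}, because $2\eps^2\le\frac34\eps$.

Suppose next that $\eps\ge\frac13$. The terms of $S$ with $j\ge3$ are now
non-positive. Since $n\ge2$, the function
$\frac{1-(1-z)^n}z=n\int_0^1(1-\theta z)^{n-1}\ud\theta$ is convex on $[0,1]$.
It lies below its chord $n-3\eps z$, whence $U-n\omega\le-\frac32\eps\omega^2$.
Thus
\begin{align*}
E&\le\frac{1-\eps^2}2\,\omega+
\Bigl(\frac{(1+\eps)(2+\eps)(1-2\eps)}{12}+\eps-\frac{\eps^2}2\Bigr)\omega^2\\
&=(1-\eps)\Bigl(\frac{1+\eps}2\,\omega+\frac{2+13\eps+2\eps^2}{12}\,\omega^2\Bigr)
\le(1-\eps)\frac{8+19\eps+2\eps^2}{12}\,\omega .
\end{align*}
This implies \eqref{eq:goal}, because $8+19\eps+2\eps^2\le12+21\eps$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:poly}]
We compare the coefficients of the powers of $u$. As $\sigma\le1$, it is enough
to check that
\begin{equation}\label{eq:three}
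s+b\ge2\sigma,\qquad sb\ge\sigma^3,\qquad2\sigma+4sb\ge6\sigma^2 .
\end{equation}
The first inequality follows from
$2\sigma-s=\frac{\eta s^2}{2-\eta s}\le\delta s^2$.

Let $\sigma\ge\frac23$. From $(1-s)(1-b)\ge0$ we get $sb\ge2\sigma-1$. The other
two inequalities in \eqref{eq:three} then follow from
\begin{gather*}
2\sigma-1-\sigma^3=(1-\sigma)(\sigma^2+\sigma-1)\ge0,\\
10\sigma-4-6\sigma^2=2(1-\sigma)(3\sigma-2)\ge0 .
\end{gather*}

Let $\sigma\le\frac23$. Since $s=2\sigma/(1+\eta\sigma)$,
\[
\frac{sb}{\sigma^3}\ge\frac{8\eta}{(2-\eta)(1+2\eta/3)^3}.
\]
The right side equals $\frac98$ at $\eta=\frac12$, and its logarithmic
derivative $\frac1\eta+\frac1{2-\eta}-\frac2{1+2\eta/3}$ is positive. So
$sb\ge\frac98\sigma^3$, and
$2\sigma+4sb\ge2\sigma+\frac92\sigma^3\ge6\sigma^2$.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:sharp}

We write $\gamma_{z,v}$ for the normal density on $\RR$ with mean $z$ and
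variance $v$.

\subsection{The rate}
On densities with $\frac12\le h\le\frac32$, Taylor's formula gives
$D_\alpha(h\mu)\ge c_\alpha\Var(h)$ with $c_\alpha>0$. The hypothesis of (a)
therefore implies $\|P_tf\|_2^2=O(e^{-2rt})$ for every bounded $f$ of mean zero.
The spectral measure of such an $f$ for $-L$ is then carried by $[r,\infty)$.
These functions are dense among the mean-zero functions of $L^2(\mu)$, so
$\lambda\ge r$. (This last step is standard; see \cite[Lemma 1.2]{CGR}.) This
proves (a).

\subsection{The prefactor}
Fix $D>0$ and consider the double well
$\mu=(1-e^{-D})\gamma_{-n,1}+e^{-D}\gamma_{n,1}$. Let $\zeta:\RR\to[0,1]$ be
smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$, and take
$h_0=\zeta/\int\zeta\ud\mu$. As $n\to\infty$,
\[
D_\alpha(p_0)\to D,\qquad\Var(h_0)\to e^D-1,\qquad\int h_0'^2\ud\mu\to0 .
\]
By the Gaussian \poin{} inequality, $\int f^2\ud\mu\le\int f'^2\ud\mu$ whenever
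$f$ has mean zero under both components of $\mu$. So the spectral subspace of
$-L$ for $[0,1)$ has dimension at most two. The component of $h_0$ orthogonal to
it has squared norm at most $\int h_0'^2\ud\mu$. Hence, for large $n$, this
subspace is spanned by the constants and an eigenfunction with eigenvalue
$\lambda\in(0,1)$. The projection $f_n$ of $h_0$ on this eigenfunction satisfies
$\|f_n\|_2^2\to e^D-1$.

For fixed large $n$, $e^{\lambda t}(h_t-1)\to f_n$ in $L^2(\mu)$ and
$\int h_t^\alpha\ud\mu\to1$ as $t\to\infty$. Fatou's lemma for the non-negative
functions $e^{2\lambda t}(h_t^\alpha-1-\alpha(h_t-1))$ gives
\[
F\bigl(D_\alpha(p_0)\bigr)\ge\liminf_{t\to\infty}e^{2\lambda t}D_\alpha(p_t)
\ge\frac\alpha2\|f_n\|_2^2 .
\]
Letting $n\to\infty$, we obtain $F(D)\ge\frac\alpha2(e^D-1)$.

\subsection{The exponent and the range of orders}
Given $\delta>0$, let $V$ be smooth and convex, with $V(x)=|x|+c$ for
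$|x|\ge\delta$ and $0\le V(x)-|x|-c\le\delta$ everywhere. The measure
$\frac12e^{-|x|}$ has spectral gap $\frac14$, so $\lambda\ge e^{-\delta}/4$ by
bounded perturbation \cite[Chapter 4]{BGL}.

Fix $m,v>0$. For large $R$, take $p_0=(1-\eta)\mu+\eta\gamma_{R,v}$, where
$\eta$ is chosen so that $b_R=\eta\gamma_{R,v}/\mu$ satisfies
$\int b_R^\alpha\ud\mu=m$. As $R\to\infty$, $\eta\to0$ and $b_R\to0$ pointwise.
By uniform integrability, $\int(b_R+b_R^{\alpha-1})\ud\mu\to0$. Since
\[
0\le h_0^\alpha-(1-\eta)^\alpha-b_R^\alpha\le C_\alpha(b_R+b_R^{\alpha-1}),
\]
we get $\int h_0^\alpha\ud\mu\to1+m$.

Fix $t$, and let $\rho_R$ be the solution of \eqref{eq:fp} at time $t$ started
from $\gamma_{R,v}$. With probability tending to one, the associated diffusion
stays up to time $t$ in $(\delta,\infty)$, where its drift is $-1$. Hence
$\rho_R(R+\cdot)\to\gamma_{-t,v+2t}$ in $L^1(\RR)$. Put $V_R(y)=V(R+y)-R-c$, so
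that $V_R(y)\to y$ and $V_R(y)\le|y|+\delta$. Then
\[
\frac1m\int(P_tb_R)^\alpha\ud\mu=
\frac{\int\rho_R(R+y)^\alpha e^{(\alpha-1)V_R(y)}\ud y}
{\int\gamma_{0,v}(y)^\alpha e^{(\alpha-1)V_R(y)}\ud y}.
\]
We apply Fatou's lemma to the numerator and dominated convergence to the
denominator, and use
\[
\int\gamma_{z,v}(y)^\alpha e^{(\alpha-1)y}\ud y
=\alpha^{-\frac12}(2\pi v)^{-\frac{\alpha-1}2}
\exp\Bigl((\alpha-1)z+\frac{(\alpha-1)^2v}{2\alpha}\Bigr).
\]
As $h_t^\alpha\ge(1-\eta)^\alpha+(P_tb_R)^\alpha$, this gives
\begin{equation}\label{eq:lower}
\liminf_{R\to\infty}\int h_t^\alpha\ud\mu\ge
1+m\Bigl(1+\frac{2t}v\Bigr)^{-\frac{\alpha-1}2}e^{-\frac{\alpha-1}\alpha t}.
\end{equation}

Insert this in the hypothesis of (b), and let $v\to\infty$ and $\delta\to0$.
With $m=e^{(\alpha-1)D}-1$, we find
\[
F(D)\ge\frac{e^{t/2}}{\alpha-1}\ln\Bigl(1+me^{-\frac{\alpha-1}\alpha t}\Bigr)
\qquad\text{for all }D>0,\ t\ge0 .
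\]
If $\alpha<2$, the right side is unbounded in $t$, which is impossible. If
$\alpha\ge2$ and $m\ge1$, the choice $t=\frac\alpha{\alpha-1}\ln m$ gives
$F(D)\ge\frac{\ln2}{\alpha-1}m^{\frac\alpha{2(\alpha-1)}}$. This completes the
proof of (b). \qed

\section{Proof of Theorem \ref{thm:convex}}\label{sec:convex}

Assume \eqref{eq:BE}. The letter $C$ denotes constants that do not depend on
$p_0$, $x$ or $t$. Let $X_t$ solve $\ud X_t=-\nabla V(X_t)\ud t+\sqrt2\ud W_t$.
We write $X_t^x$ for the solution started at $x$, and $p_t^x$ for its law.

\subsection{Estimates on the transition law}
The following facts are standard.

\begin{lemma}\label{lem:trans}
We have
\begin{equation}\label{eq:gauss}
\int e^{K|x|^2/4}\ud\mu\le C,\qquad
\EE\,e^{K|X_t^x-\varphi_t(x)|^2/4}\le C .
\end{equation}
Moreover, with $m_2=\int|z|^2\ud\mu(z)$,
\begin{equation}\label{eq:smooth}
D_\beta(p_s^x)\le\frac\beta{2s}\bigl(|x|^2+m_2\bigr)
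\qquad\text{for }\beta>1,\ s>0 .
\end{equation}
\end{lemma}

\begin{proof}
The first bound follows from $V(x)\ge V(0)+K|x|^2/2$. Let
$\xi_t=X_t^x-\varphi_t(x)$ and $\Phi_t=e^{K|\xi_t|^2/4}$. By It\^o's formula and
\eqref{eq:BE}, the drift of $\Phi_t$ is at most
$\frac K4(2d-K|\xi_t|^2)\Phi_t\le C-\Phi_t$. Applying this to $e^t\Phi_t$ and
localizing gives the second bound.

Wang's Harnack inequality \cite{Wang97}, \cite[Section 5.6]{BGL} states that,
for convex $V$, $f\ge0$ and $\beta'=\beta/(\beta-1)$,
\[
(P_sf(x))^{\beta'}e^{-\beta|x-z|^2/(4s)}\le P_s(f^{\beta'})(z).
\]
Integrating in $z$ against $\mu$ and using Jensen's inequality, we get
\[
(P_sf(x))^{\beta'}\le\|f\|_{\beta'}^{\beta'}
\exp\Bigl(\frac\beta{2s}(|x|^2+m_2)\Bigr).
\]
Since $D_\beta(p_s^x)=\beta'\ln\|p_s^x/\mu\|_\beta$, duality gives
\eqref{eq:smooth}.
\end{proof}

In the next two subsections we assume (ii), with $B\ge1$. Since $D_\alpha(p_t)$
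is non-increasing, it suffices to prove \eqref{eq:linear} beyond a fixed time
independent of $p_0$.

\subsection{Sufficiency for $\alpha\in(1,\infty)$}\label{sub:large}
For each $R>0$ there is $C_R$ such that
\begin{equation}\label{eq:local}
D_\alpha(p_t)\le C_Re^{-2\lambda t}D_\alpha(p_0)
\qquad\text{whenever }D_\alpha(p_0)\le R .
\end{equation}
For $\alpha\ge2$ this follows from \eqref{eq:main2}. For $\alpha<2$,
\eqref{eq:hyper} gives a fixed time $T$ with $D_2(p_T)\le D_\alpha(p_0)$, and we
apply \eqref{eq:main2} with order $2$ from that time on. As $r\le\lambda$, it
remains to treat $1\le D:=D_\alpha(p_0)<\infty$.

Let $X_0$ have law $p_0$ and put $c=\frac{K(\alpha-1)}{4\alpha}$. H\"older's
inequality and \eqref{eq:gauss} give $\EE\,e^{c|X_0|^2}\le Ce^D$. By
\eqref{eq:flow},
\[
|X_t|^2\le3B^2\bigl(|X_t-\varphi_t(X_0)|^2+1+e^{-2rt}|X_0|^2\bigr).
\]
Choose $s$ so that $3B^2(\alpha-1)/(2s)=c$. We have $p_{t+s}=\EE\,p_s^{X_t}$. We
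use Minkowski's inequality with \eqref{eq:smooth}, then \eqref{eq:gauss}
conditionally on $X_0$, and then Jensen's inequality:
\[
\|h_{t+s}\|_\alpha\le C\,\EE\,e^{\frac{\alpha-1}{2s}|X_t|^2}
\le C\,\EE\exp\bigl(ce^{-2rt}|X_0|^2\bigr)\le C\,(Ce^D)^{e^{-2rt}} .
\]
Hence $D_\alpha(p_{t+s})\le C_0(1+e^{-2rt}D)$ for a constant $C_0$.

Let $t_1=\frac1{2r}\ln D$. For $t\le t_1$ the last bound is at most
$2C_0e^{-2rt}D$. For $t\ge t_1$, we apply \eqref{eq:local} with $R=2C_0$ from
time $t_1+s$, and obtain
\[
D_\alpha(p_{t+s})\le Ce^{-2\lambda(t-t_1)}\le Ce^{-2r(t-t_1)}=Ce^{-2rt}D .
\]
This proves \eqref{eq:linear} for $\alpha>1$.

\subsection{Sufficiency for $\alpha\in(0,1]$}
By monotonicity in the order, we may take $\alpha=1$. The result of Section
\ref{sub:large} with order $2$ and initial datum $p_1^x$, combined with
\eqref{eq:smooth}, gives $D_1(p_t^x)\le Ce^{-2rt}(1+|x|^2)$ for $t\ge1$. The
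functional $\Ent(f)=\int f\ln(f/\!\int f\ud\mu)\ud\mu$ is convex and homogeneous
of degree one. So it is subadditive, and
\begin{equation}\label{eq:moment}
\Ent(P_tf)\le Ce^{-2rt}\int(1+|x|^2)f\ud\mu\qquad\text{for }f\ge0,\ t\ge1 .
\end{equation}

Let $D=D_1(p_0)=\int\Theta(h_0)\ud\mu<\infty$, where $\Theta(h)=h\ln h-h+1$. We
have $(h-1)^2\le C\Theta(h)$ on $[0,2]$ and $h\ln h\le C\Theta(h)$ on
$[2,\infty)$. Let $f_1,f_2,f_3$ be the products of $h_0-1$ with the indicators
of
\[
\{h_0\le2\},\qquad\{2<h_0\le2e^{K|x|^2/12}\},\qquad\{h_0>2e^{K|x|^2/12}\}.
\]
Then
\[
\|f_1\|_2^2\le CD,\qquad\|f_2\|_1\le CD,\qquad\int(1+|x|^2)f_3\ud\mu\le CD .
\]
By \eqref{eq:moment}, $\Ent(P_tf_3)\le Ce^{-2rt}D$. By subadditivity, it remains
to prove the same bound for $g=1+f_1+f_2$, which satisfies
$0\le g\le2e^{K|x|^2/12}$.

If $\int g\ud\mu<\frac12$, then $\frac12<\int f_3\ud\mu\le CD$, so $D$ is
bounded below by a positive constant. The bound follows from \eqref{eq:moment},
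since $\int(1+|x|^2)g\ud\mu\le C$.

Suppose $\int g\ud\mu\ge\frac12$. By \eqref{eq:gauss}, $\|f_2\|_3\le C$, and
therefore $\|f_2\|_{3/2}^2\le\|f_2\|_1\|f_2\|_3\le CD$. Let
$T=\frac{\ln2}{2K}$. Using $\Ent(f)\le\Var(f)/\int f\ud\mu$, the spectral gap
and \eqref{eq:hyper}, we get for $t\ge T$
\[
\Ent(P_tg)\le2\Var(P_tg)\le
2e^{-2\lambda(t-T)}\bigl(\|f_1\|_2+\|f_2\|_{3/2}\bigr)^2\le Ce^{-2rt}D .
\]
Thus (ii) implies (i) for every order.

\subsection{Necessity}
Assume (i). Theorem \ref{thm:sharp}(a) gives $r\le\lambda$. Let
$\theta=\min(\alpha,\frac12)$. Applying (i) to the initial datum $p_1^x$, and
using \eqref{eq:smooth} with $\beta=\max(\alpha,2)$, we find
\begin{equation}\label{eq:nec}
D_\theta(p_t^x)\le Ce^{-2rt}(1+|x|^2),\qquad t\ge1 .
\end{equation}
Let $R=|\varphi_t(x)|$ and $\Omega=\{|z|\le R/2\}$. By \eqref{eq:gauss} and
Markov's inequality, both $p_t^x(\Omega)$ and $\mu(\Omega^c)$ are at most
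$Ce^{-KR^2/16}$. H\"older's inequality on $\Omega$ and on $\Omega^c$ gives
\[
\int(p_t^x/\mu)^\theta\ud\mu\le p_t^x(\Omega)^\theta+\mu(\Omega^c)^{1-\theta}
\le Ce^{-\theta KR^2/16}.
\]
Therefore $R^2\le C(1+D_\theta(p_t^x))$, and \eqref{eq:nec} yields
\eqref{eq:flow} for $t\ge1$. For $t\le1$, \eqref{eq:flow} follows from
$|\varphi_t(x)|\le|x|$. \qed

\end{document}
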